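```latex
\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic,float}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\ba}{{\bf a}}
\newcommand{\bb}{{\bf b}}
\newcommand{\bd}{{\bf d}}
\newcommand{\bg}{{\bf g}}
\newcommand{\bp}{{\bf p}}
\newcommand{\bq}{{\bf q}}
\newcommand{\br}{{\bf r}}
\newcommand{\bv}{{\bf v}}
\newcommand{\bw}{{\bf w}}
\newcommand{\bx}{{\bf x}}
\newcommand{\by}{{\bf y}}
\newcommand{\bz}{{\bf z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Adaptive Momentum Beyond Quadratic Optimization:\\
A Golden-Ratio Barrier for Stationary One-Step Secant Rules
and Optimal Rates from Long Secants}
\author{Claude}
\date{Autonomous unpublished manuscript}

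\IEEEtitleabstractindextext{%
\begin{abstract}
One way to avoid tuning the momentum is to measure the curvature between two consecutive iterates and insert it into the formula that is optimal for quadratics. We determine how far such measurements can go on $L$-smooth, $\mu$-strongly convex functions with exact gradients. We consider all stationary rules that turn one-step secant quotients into a momentum in $[0,1]$, a gradient-correction weight in $[0,1]$, and a learning rate in a fixed positive interval. Heavy ball and Nesterov steps are both covered, and the rule need not be monotone or continuous. In the worst case over the dimension and the two starting points, the best exponent of $L/\mu$ in the iteration complexity is exactly $(\sqrt5-1)/2\approx0.618$, and an explicit rule attains it. Longer secants remove the barrier. With the curvature averaged over the memory of the momentum, the quadratic formula under a slowly rising cap makes Nesterov's method with learning rate $1/L$ converge at the rate $\mathcal{O}(k^{-2}e^{-ck\sqrt{\mu/L}})$. This holds for the last iterate and for every $\mu\ge0$, without restarts, function values, or knowledge of $\mu$. Finally, we show that the original one-step rule can diverge on a convex finite sum when its gradients are stochastic.
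\end{abstract}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}
\IEEEPARstart{C}{onsider} the minimization of a convex function $f:\RR^d\to\RR$ with an $L$-Lipschitz gradient. Write $\bg^k=\nabla f(\bx^k)$. The heavy ball (HB) method \cite{polyak} and Nesterov's method \cite{nesterov} are both instances of
\begin{equation}\label{eq:scheme}
\bx^{k+1}=\bx^k-\gamma_k\bg^k+\beta_k(\bx^k-\bx^{k-1})-\eta_k\gamma_k(\bg^k-\bg^{k-1}),\qquad k\ge1,
\end{equation}
where $\gamma_k$ is the learning rate, $\beta_k$ is the momentum, and $\eta_k$ weights a gradient correction. HB has $\eta_k=0$. Nesterov's method has $\gamma_k=\gamma$ and $\eta_k=\beta_k$, and can be written as
\begin{equation}\label{eq:nag}
\by^k=\bx^k-\gamma\bg^k,\qquad \bx^{k+1}=\by^k+\beta_k(\by^k-\by^{k-1}).
\end{equation}
If $f$ is $\mu$-strongly convex, a good momentum in \eqref{eq:nag} lowers the number of iterations per digit of accuracy from order $\kappa=L/\mu$ to order $\sqrt\kappa$. That momentum depends on $\mu$, which is seldom known.

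Sun, Ling, Shi, Li and Wang \cite{sun} start from the choice $\beta=(1-\sqrt{\gamma\mu})^2$, which is optimal for HB on quadratics, and replace $\mu$ by a secant quotient:
\begin{equation}\label{eq:ashb}
\beta_{k+1}={\bf Proj}_{[0,1-\delta]}\Big(\big[1-\sqrt{\gamma N_k}\big]^2\Big),\qquad
N_k=\frac{\|\bg^k-\bg^{k-1}\|}{\|\bx^k-\bx^{k-1}\|}.
\end{equation}
They call the resulting algorithm adaptive stochastic heavy ball (ASHB). They ask whether this momentum provably accelerates, and what the optimal adaptive momentum is for other algorithms. One could change the formula, the quotient, the way past quotients are combined, or the base method. We treat these choices together:

\emph{What is the best rate that momentum computed from secants can guarantee beyond quadratics, and which secants give full acceleration?}

\subsection{Contributions}
Throughout, $\theta=(\sqrt5-1)/2$ is the reciprocal of the golden ratio, so that $\theta+\theta^2=1$. Our three theorems concern exact gradients.

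First, we find the optimal exponent for one-step secants. Take any stationary rule (Definition~\ref{def:rule}) that chooses $\beta_k,\eta_k\in[0,1]$, and $\gamma_k$ in a fixed positive interval, from the one-step secant quotients. For an unbounded set of values of $\kappa$, it needs $\Omega(\kappa^\theta)$ iterations per digit in the worst case over the dimension, the objective, and the pair $\bx^0,\bx^1$ (Theorem~\ref{th:lower}). Conversely, \eqref{eq:nag} with $\gamma=1/L$ and
\begin{equation}\label{eq:golden}
\beta_k=1-\Big(\gamma\min_{1\le j\le k}R_j\Big)^{\theta},\qquad
R_k=\frac{\ip{\bg^k-\bg^{k-1}}{\bx^k-\bx^{k-1}}}{\|\bx^k-\bx^{k-1}\|^2},
\end{equation}
reaches relative accuracy $\epsilon$ in $\mathcal{O}(\kappa^\theta\ln(\kappa/\epsilon))$ iterations (Theorem~\ref{th:golden}).

Second, we remove the barrier by averaging the curvature over the past steps that the momentum remembers. We insert the running minimum of this estimate into the formula \eqref{eq:ashb}, let the cap $1-\delta$ rise slowly, and use the step \eqref{eq:nag} with $\gamma=1/L$. For every $\mu\ge0$ and every $k$, this gives
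\[
f(\by^k)-\min f\le \frac{CL\|\bx^1-\bx^*\|^2}{k^2}\exp\big(-ck\sqrt{\mu/L}\big),
\]
where $\bx^*$ is a minimizer and $C,c>0$ are absolute constants (Theorem~\ref{th:long}). Both upper bounds come from one Lyapunov function, which involves neither $\bx^*$ nor function values.

As a complement, we show that ASHB with stochastic gradients can diverge on a one-dimensional convex finite sum (Proposition~\ref{pr:sgd}).

\subsection{Additional Related Works}
\paragraph{Heavy ball} No constant tuning accelerates HB on all smooth strongly convex functions \cite{goujaud}, and no predetermined schedule gives it Nesterov's rate on smooth convex functions \cite{ma}. The counterexamples in \cite{goujaud} are cycles, and those in \cite{hernanz} are spirals. Like \cite{goujaud}, we prescribe an orbit, including its two starting points, and then fit a function to it. For the fitting we use the interpolation theorem of \cite{taylor}. The additional difficulty here is that the parameters react to the orbit.

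\paragraph{Secant estimates} Secant quotients go back at least to the step sizes of \cite{bb}. The accelerated heuristic in \cite{malitsky} uses them for both the learning rate and the momentum. Its learning rate is not confined to a fixed interval, so Theorem~\ref{th:lower} does not cover it. NAG-free \cite{nagfree} runs Nesterov's method with the running minimum of $N_k$. Its authors prove the global rate of gradient descent and, under further assumptions, local acceleration. They also suggest trying $R_k$. We take the running minimum from that work. With $\min f$ known, a Polyak-type estimate gives the exponent $3/4$ \cite{barre}.

\paragraph{Other adaptive acceleration} Restarted and multistage methods attain optimal or nearly optimal rates without $\mu$ \cite{renegar,lan}. Whether $\mu$ can be estimated without restarts was asked in \cite{daspremont}, and two recent methods are the closest to Theorem~\ref{th:long}. SCAA \cite{scaa} combines $R_k$ with a progress test. It obtains the last-iterate rates $\ln^2k/k^2$ and $e^{-ck/\sqrt\kappa}$, using function values and $\min f$. Theorem~\ref{th:long} removes the logarithms and both requirements. ELENCHUS \cite{elenchus} uses function values, backtracking and null steps. It covers composite problems and unknown $L$, which we do not. It also measures progress by the slope and the error of an aggregated affine minorant, a device from bundle methods \cite{kiwiel} that enters our Lyapunov function as well.

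\subsection{Notation}
Vectors are boldface and $\|\cdot\|$ is the Euclidean norm. The class $\FF_{\mu,L}$ consists of the $\mu$-strongly convex functions with $L$-Lipschitz gradient, in any finite dimension; $\mu=0$ means convex. We write $\Delta\bx^k=\bx^k-\bx^{k-1}$, and likewise for other sequences. If $\Delta\bx^k={\bf 0}$ and gradients are exact, we put $R_k=N_k=L$. The map ${\bf Proj}_I$ is the projection onto an interval $I$. Without a subscript, $C$ and $c$ are positive absolute constants that may change from line to line.

\section{Motivation and Algorithms}
A secant pair $(\Delta\bx^k,\Delta\bg^k)$ is determined by $(R_k,N_k)$ up to a common isometry and a common scale factor. Hence every curvature estimate from one secant that has these two invariances is a function of $(R_k,N_k)$.

\begin{definition}\label{def:rule}
Fix $L>0$ and $0<\gamma_-\le\gamma_+<\infty$. A \emph{one-step secant rule} is a sequence of maps
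\[
\big((R_1,N_1),\dots,(R_k,N_k)\big)\longmapsto(\gamma_k,\beta_k,\eta_k)\in[\gamma_-,\gamma_+]\times[0,1]\times[0,1],\qquad k\ge1.
\]
It is \emph{stationary} if, for every $(R,N)$, its output on the constant history $((R,N),\dots,(R,N))$ does not depend on the length of that history.
\end{definition}

The maps may depend on $L$, but not on $\mu$. Any fixed function of the latest quotients, of their running extrema, or of normalized averages of them is stationary. This includes \eqref{eq:ashb} and NAG-free, provided that their start-up values are taken from the first secant. Rules that count iterations, such as restart schedules, are excluded.

The next lemma shows that the same quotients can be produced, step after step, by objectives with very different values of $\mu$.

\begin{lemma}\label{le:orbits}
Let $0<\ell\le1$. There is $S_1>0$ such that, for every $S_0\in(0,S_1]$, there are $R_0,C_0>0$ with the following property. Let $R\in(0,R_0]$, $S\in[S_0,S_1]$ and $\beta,\eta\in[0,1]$, and put
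\[
\mu=R/4\quad\text{if }1-\beta\le R^\theta,\qquad\qquad \mu=R^{1+\theta}\quad\text{if }1-\beta>R^\theta.
\]
Then there is $s\in[1-C_0\mu^\theta,1]$ such that, for every $K\ge1$, some $f\in\FF_{\mu,\ell}$ and some $\bx^0,\bx^1$ make \eqref{eq:scheme} with $(\gamma_k,\beta_k,\eta_k)\equiv(1,\beta,\eta)$ satisfy
\[
R_k=R,\qquad N_k^2=SR,\qquad \|\bg^k\|=s^k\|\bg^0\|>0\qquad(1\le k\le K).
\]
\end{lemma}

Informally, the exponent arises as follows. Suppose that a rule answers the quotient $R$ with the friction $1-\beta=R^p$, where $1/2<p<1$. The objective may really have $\mu\approx R$. The iterates then oscillate and lose a fraction of about $R^p\approx\mu^p$ of their error per step. Alternatively, the measured curvature may come from a few coordinates that are braking, a different few at each step, while the others have curvature $\mu\approx R^{1+p}$. The error then decays at a rate of about $R\approx\mu^{1/(1+p)}$. The larger of $p$ and $1/(1+p)$ is smallest at $p=\theta$. This leads to Algorithm~\ref{alg:golden}.

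\begin{algorithm}[H]
\caption{Golden-Ratio Momentum (GRM)}\label{alg:golden}
\begin{algorithmic}
\REQUIRE learning rate $\gamma>0$, points $\bx^0,\bx^1$
\STATE \textbf{Initialization}: $\by^0=\bx^0-\gamma\bg^0$
\FOR{$k=1,2,\ldots$}
\STATE \textbf{step 1}: compute $\bg^k$, and $\beta_k$ by \eqref{eq:golden}
\STATE \textbf{step 2}: compute $\by^k$ and $\bx^{k+1}$ by \eqref{eq:nag}
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Extend to Long Secants}
A brief braking event has little effect on the curvature of a long chord. We therefore compare $\by^k$ with a weighted average of its past. For the iteration \eqref{eq:nag}, put $\bv^k=\by^k-\by^{k-1}$. Start from $m_1=1$, $\bp^1=\bg^1$, $\bq^1={\bf 0}$ and $e_1=0$. For $k\ge2$, set
\begin{equation}\label{eq:avg}
\begin{aligned}
m_k&=1+\beta_{k-1}m_{k-1},& b_k&=\frac1{2m_k},& \bd^k&=\bg^k-\bp^{k-1},\\
\bp^k&=\bp^{k-1}+b_k\bd^k,\quad& \bq^k&=(1-b_k)(\bq^{k-1}+\bv^k),\quad& e_k&=(1-b_k)\big(e_{k-1}+\ip{\bd^k}{\bv^k}\big).
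\end{aligned}
\end{equation}
Here $m_k$ is the number of steps that the momentum remembers, and $\gamma m_k$ is the effective step size. The vector $\bp^k$ is an averaged gradient, and $\bq^k$ is the chord from the averaged position to $\by^k$. The scalar $e_k$ bounds the error of the averaged linearization. The \emph{long secant quotient} is $2e_k/\|\bq^k\|^2$, read as $+\infty$ if $\bq^k={\bf 0}$. Like $R_k$ and $N_k$, it never falls below $\mu$.

\begin{lemma}\label{le:valid}
Let $f\in\FF_{\mu,L}$, $\mu\ge0$, have a minimizer $\bx^*$. Run \eqref{eq:nag} with $0<\gamma\le1/L$ and any $\beta_k\in[0,1]$. Put $H_k=f(\bx^k)-\frac\gamma2\|\bg^k\|^2-\min f$. Then, for $k\ge1$,
\[
e_k\ge\frac\mu2\|\bq^k\|^2,\qquad f(\by^k)-\min f\le H_k\le e_k+\|\bp^k\|\,\|\by^k-\bx^*\|.
\]
\end{lemma}

Algorithm~\ref{alg:long} uses this quotient in the formula of \cite{sun}. It needs one gradient and $\mathcal{O}(d)$ further operations per iteration.

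\begin{algorithm}[H]
\caption{Long-Secant Momentum (LSM)}\label{alg:long}
\begin{algorithmic}
\REQUIRE learning rate $\gamma>0$, point $\bx^1$
\STATE \textbf{Initialization}: $\by^0=\bx^1$, $\beta_0=0$, $\nu_0=1/\gamma$
\FOR{$k=1,2,\ldots$}
\STATE \textbf{step 1}: $\by^k=\bx^k-\gamma\bg^k$; compute $m_k,\bp^k,\bq^k,e_k$ as above
\STATE \textbf{step 2}: $\nu_k=\min\{\nu_{k-1},\,2e_k/\|\bq^k\|^2\}$
\STATE \textbf{step 3}: $\beta_k={\bf Proj}_{[0,1-\delta_k]}\big([1-\sqrt{\gamma\nu_k}]^2\big)$, where $\frac1{\delta_k}=\frac1{1-\beta_{k-1}}+\frac18$
\STATE \textbf{step 4}: $\bx^{k+1}=\by^k+\beta_k(\by^k-\by^{k-1})$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}
The three theorems use the following assumptions. All proofs are in the appendices.

\textbf{Assumption 1}: $f\in\FF_{\mu,L}$ for some $\mu\ge0$, and $f$ has a minimizer $\bx^*$.

\textbf{Assumption 2}: The gradients are exact, that is, $\bg^k=\nabla f(\bx^k)$.

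\subsection{Lower Bound for One-Step Secant Rules}
For a given rule, define the worst-case relative error
\[
\mathcal{E}_k(\kappa)=\sup\frac{\|\bx^k-\bx^*\|}{\max\{\|\bx^0-\bx^*\|,\|\bx^1-\bx^*\|\}}.
\]
The supremum runs over all $f\in\FF_{L/\kappa,L}$ and all $\bx^0,\bx^1$ that are not both equal to $\bx^*$.

\begin{theorem}[Golden-ratio barrier]\label{th:lower}
Let Assumptions 1 and 2 hold. There is $C_1>0$, depending only on $\gamma_-L$ and $\gamma_+L$, such that every stationary one-step secant rule has an unbounded set of values of $\kappa$ for which
\[
\mathcal{E}_k(\kappa)\ge\kappa^{-1}\exp\big(-C_1k/\kappa^{\theta}\big)\qquad\text{for all }k\ge1.
\]
\end{theorem}

For these $\kappa$, a guarantee of relative error $\epsilon\le\kappa^{-2}$ needs $\Omega(\kappa^\theta\ln(1/\epsilon))$ iterations. The dimension of the hard objective may grow with $k$.

\subsection{Convergence of GRM}
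\begin{theorem}[The barrier is attained]\label{th:golden}
Let Assumptions 1 and 2 hold with $\mu>0$, and let $0<\gamma\le1/L$. From any $\bx^0,\bx^1$, GRM satisfies
\[
\|\bx^k-\bx^*\|\le C(\gamma\mu)^{-3/2}\exp\big(-ck(\gamma\mu)^\theta\big)\max\{\|\bx^0-\bx^*\|,\|\bx^1-\bx^*\|\}\qquad(k\ge1).
\]
\end{theorem}

GRM is a stationary one-step secant rule. With $\gamma=1/L$, its complexity is $\mathcal{O}(\kappa^\theta\ln(1/\epsilon))$ for $\kappa\ge2$ and $\epsilon\le\kappa^{-2}$. Theorems~\ref{th:lower} and~\ref{th:golden} thus show that \emph{the optimal exponent of $\kappa$ among stationary one-step secant rules is exactly $(\sqrt5-1)/2$}.

\subsection{Convergence of LSM}
\begin{theorem}[Convex and strongly convex cases]\label{th:long}
Let Assumptions 1 and 2 hold, and let $0<\gamma\le1/L$. For every $K\ge1$, LSM satisfies $\nu_K\ge\mu$ and
\[
f(\by^K)-\min f\le\frac{C\|\bx^1-\bx^*\|^2}{\gamma K^2}\exp\big(-cK\sqrt{\gamma\nu_K}\big).
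\]
\end{theorem}

Up to the absolute constants $C$ and $c$, this is the guarantee of Nesterov's method tuned with the true $\mu$, whether $\mu$ is zero or positive. The exponent contains the observed curvature $\nu_K$, so the bound improves when the trajectory meets more curvature than $\mu$.

\subsection{Stochastic Gradients}
With sampled gradients, the one-step rule \eqref{eq:ashb} has a further defect. A rare, large gradient switches off the momentum that would have carried it, so that gradient is underweighted. Rare large gradients were used against Adam in \cite{reddi}.

\begin{proposition}[Divergence of ASHB]\label{pr:sgd}
Let $0<\delta<1/4$. There is a finite sum $f=\frac1n\sum_{i=1}^nf_i$ on $\RR$ that has a minimizer, with each $f_i$ convex and each $f_i'$ bounded and Lipschitz, for which the following holds. Run HB with the momentum \eqref{eq:ashb} from $x^0=x^1=0$, using one independent uniform sample per step. Let the start-up momenta, and the momentum used when the denominator in \eqref{eq:ashb} vanishes, be fixed numbers in $[0,1-\delta]$. Then, with probability tending to one as $\gamma\to0$, we have $x^k\to+\infty$ and $f'(x^k)>1$ for all $k$.
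\end{proposition}

The example satisfies Assumptions 1--3 of \cite{sun} and covers the default $\delta=10^{-3}$. Hence the convex and nonconvex guarantees stated there (Theorems 2 and 3 of \cite{sun}) do not hold under those assumptions alone. Their proofs move the random variable $\beta_k$ outside expectations.

\section{Concluding Remarks}
With exact gradients, the value of secant-based momentum depends on the length of the secant. Stationary rules built on consecutive iterates reach the exponent $(\sqrt5-1)/2$ and no smaller one. Secants as long as the memory of the momentum give Nesterov's rates with the formula from quadratic optimization. Three questions remain: 1) Does Theorem~\ref{th:lower} persist when $\bx^1$ must be a gradient step from $\bx^0$, or when the learning rate is unbounded? 2) Can a rule that stores no running minimum attain the exponent $\theta$? 3) Does a version of LSM accelerate with stochastic gradients?

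\appendices

\section{Technical Lemmas}\label{app:tech}
\begin{lemma}[Interpolation {\cite[Theorem 4]{taylor}}]\label{le:interp}
Let $0\le\mu<L$. Finitely many triples $(\bx^i,\bg^i,f_i)$ are the points, gradients and values of some $f\in\FF_{\mu,L}$ if and only if, for all $i,j$,
\begin{equation}\label{eq:interp}
f_j\ge f_i+\ip{\bg^i}{\bx^j-\bx^i}+\frac{\|\bg^j-\bg^i\|^2}{2L}
+\frac{\mu L}{2(L-\mu)}\Big\|\bx^j-\bx^i-\frac{\bg^j-\bg^i}L\Big\|^2.
\end{equation}
\end{lemma}

Put $\ba^i=\bg^i-\mu\bx^i$ and $\bb^i=L\bx^i-\bg^i$. Multiply \eqref{eq:interp} by $L-\mu$ and substitute $\phi_i=(L-\mu)(f_i-\frac\mu2\|\bx^i\|^2)-\frac12\|\ba^i\|^2$. It follows that points and gradients can be interpolated if and only if there are numbers $\phi_i$ with
\begin{equation}\label{eq:cyc}
Q_{ij}:=\phi_j-\phi_i-\ip{\ba^i}{\bb^j-\bb^i}\ge0\qquad\text{for all }i,j.
\end{equation}

\paragraph{Normalization} Whenever we analyze \eqref{eq:nag}, we replace $f$ by $\gamma f$. Thus $\gamma=1$, $f\in\FF_{\mu,1}$, the map $\bx\mapsto\bx-\nabla f(\bx)$ is nonexpansive, and
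\[
\bv^k=\beta_{k-1}\bv^{k-1}-\bg^k\qquad(k\ge2).
\]
Introduce an index $*$ with $\by^*=\bx^*$, $\bg^*={\bf 0}$ and $H_*=0$. Substituting $\bx^i=\by^i+\bg^i$ into \eqref{eq:interp} with $L=1$ gives
\begin{equation}\label{eq:H}
H_j\ge H_i+\ip{\bg^i}{\by^j-\by^i}+\frac\mu2\|\by^j-\by^i\|^2\qquad(i,j\in\{*,1,2,\dots\}).
\end{equation}
The case $\mu=1$ follows by continuity.

In the rest of this appendix, $0\le\beta_1\le\beta_2\le\dots\le1$. By induction, $0\le m_k-m_{k-1}\le1$. Lemma~\ref{le:valid}, whose proof does not use the lemmas below, gives $e_k\ge0$. Define
\[
\bw^k=\bp^k+\frac{\bv^k}{m_k},\qquad W_k=\|\bw^k\|^2+\frac{e_k}{m_k^2},\qquad \Psi_k=\|\bp^k\|^2+W_k.
\]
Since $\bv^k/m_k=(1-2b_k)\bv^{k-1}/m_{k-1}-2b_k\bg^k$, we have
\begin{equation}\label{eq:w}
\bw^k=(1-2b_k)\bw^{k-1}-b_k\bd^k\qquad(k\ge2).
\end{equation}

\begin{lemma}[Lyapunov function]\label{le:lyap}
The sequence $\Psi_k$ is nonincreasing. For every $j\ge1$,
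\begin{equation}\label{eq:sums}
\sum_{k\ge j}\frac{W_k}{m_k}\le3\Psi_j,\qquad \sum_{k>j}\frac{\|\bd^k\|^2}{m_k^2}\le2\Psi_j.
\end{equation}
\end{lemma}
\begin{proof}
For $k\ge2$, the recursion for $e_k$ gives
\begin{equation}\label{eq:sigma}
\sigma_k:=\frac{\ip{\bd^k}{\bv^k}}{m_k^2}=\frac{e_k}{(1-b_k)m_k^2}-\frac{e_{k-1}}{m_k^2}
\ge(1+b_k)\frac{e_k}{m_k^2}-\frac{e_{k-1}}{m_{k-1}^2}.
\end{equation}
Expand $\|\bw^k+b_k\bd^k\|^2+\|\bp^k-b_k\bd^k\|^2$, using \eqref{eq:w} and $\bw^k-\bp^k=\bv^k/m_k$. This gives the identity
\[
(1-2b_k)^2\|\bw^{k-1}\|^2+\|\bp^{k-1}\|^2=\|\bw^k\|^2+\|\bp^k\|^2+\sigma_k+\frac{\|\bd^k\|^2}{2m_k^2}.
\]
Since $1-(1-2b_k)^2\ge1/m_k$, we obtain
\[
\Psi_{k-1}-\Psi_k\ge\frac{e_k}{2m_k^3}+\frac{\|\bw^{k-1}\|^2}{m_k}+\frac{\|\bd^k\|^2}{2m_k^2}.
\]
By \eqref{eq:w}, $\|\bw^k\|^2\le2\|\bw^{k-1}\|^2+\|\bd^k\|^2/(2m_k^2)$. Hence $W_k/m_k\le2(\Psi_{k-1}-\Psi_k)$. Summing over $k>j$ and using $W_j\le\Psi_j$ proves \eqref{eq:sums}.
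\end{proof}

The next two lemmas turn observed curvature into decay of $\Psi_k$. A long secant gains a factor $m_k$ over a short one.

\begin{lemma}[Short secants]\label{le:short}
For $j\ge1$ and $K\ge j+2$, we have $\sum_{k=j+2}^K\min\{R_k,1/m_k\}\Psi_k\le C\Psi_j$.
\end{lemma}
\begin{proof}
All sums run over $j+2\le k\le K$. For these $k$, \eqref{eq:avg} and \eqref{eq:w} give
\[
\Delta\bg^k=\bd^k-(1-b_{k-1})\bd^{k-1},\qquad
\frac{\bv^k}{m_k}=\frac{\bv^{k-1}}{m_{k-1}}-\frac{\bw^{k-1}+\bd^k}{m_k}.
\]
The first relation and \eqref{eq:sums} give $\sum\|\Delta\bg^k\|^2/m_k^2\le C\Psi_j$. The two relations together give
\[
\frac{\ip{\Delta\bg^k}{\bv^k}}{m_k^2}
=(\sigma_k-\sigma_{k-1})+\frac{m_k-m_{k-1}+\frac12}{m_k}\,\sigma_{k-1}
+\frac{1-b_{k-1}}{m_k^2}\ip{\bd^{k-1}}{\bw^{k-1}+\bd^k}.
\]
The equality in \eqref{eq:sigma} shows that $|\sigma_i|\le2W_i+W_{i-1}\le3\Psi_j$ for $i>j$. So the first term telescopes to at most $6\Psi_j$. The second term is at most $C(W_{k-1}/m_{k-1}+W_{k-2}/m_{k-2})$. The third is at most $(\|\bd^{k-1}\|^2+W_{k-1}+\|\bd^k\|^2)/m_k^2$. Both sum to at most $C\Psi_j$ by \eqref{eq:sums}.

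Now $\Delta\bx^k=\bv^k+\Delta\bg^k$, and $\|\bv^k\|\le\|\Delta\bx^k\|$ by nonexpansiveness. Therefore
\[
\sum R_k\frac{\|\bv^k\|^2}{m_k^2}\le\sum\frac{\ip{\Delta\bg^k}{\Delta\bx^k}}{m_k^2}\le C\Psi_j.
\]
The claim follows from $\Psi_k\le2\|\bv^k\|^2/m_k^2+3W_k$ and \eqref{eq:sums}.
\end{proof}

\begin{lemma}[Long secants]\label{le:long}
Let $1\le j<K$ and $\lambda>0$. If $e_k\ge\frac\lambda2\|\bq^k\|^2$ for $j\le k\le K$, then $\sum_{k=j+1}^K\min\{\lambda m_k,1/m_k\}\Psi_k\le C\Psi_j$.
\end{lemma}
\begin{proof}
Put $\br^k=\bp^k+\bw^k$ and $\zeta_k=\ip{\bq^k}{\br^k}$. From \eqref{eq:avg} and \eqref{eq:w},
\begin{equation}\label{eq:r}
\Delta\br^k=-\frac{\bw^{k-1}}{m_k},\qquad \Delta\bq^k=\bv^k-\frac{\bq^k}{2m_k-1},\qquad
\ip{\bv^k}{\br^k}=m_k\big(\|\bw^k\|^2-\|\bp^k\|^2\big).
\end{equation}
Since $\zeta_k-\zeta_{k-1}=\ip{\Delta\bq^k}{\br^k}+\ip{\bq^{k-1}}{\Delta\br^k}$, it follows that
\begin{equation}\label{eq:cross}
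m_k\|\bp^k\|^2\le\zeta_{k-1}-\zeta_k+m_k\|\bw^k\|^2+\frac{|\zeta_k|}{m_k}+\frac{\|\bq^{k-1}\|\|\bw^{k-1}\|}{m_{k-1}}.
\end{equation}
Let $\lambda_k=\min\{\lambda,m_k^{-2}\}$. Because $\lambda_{k+1}\ge\lambda_k(m_k/m_{k+1})^2$, we have $0\le\lambda_k-\lambda_{k+1}\le2\lambda_k/m_k$. For $j\le k\le K$, the hypothesis gives $\lambda_k\|\bq^k\|^2\le2m_k^2W_k$. Hence
\[
\lambda_k\|\bq^k\|\le\sqrt{2W_k},\qquad \lambda_k|\zeta_k|\le2\Psi_k.
\]
With sums over $j<k\le K$, summation by parts yields
\[
\sum\lambda_k(\zeta_{k-1}-\zeta_k)\le4\Psi_j+2\sum\frac{\lambda_k|\zeta_k|}{m_k}.
\]
Multiply \eqref{eq:cross} by $\lambda_k$ and sum. Young's inequality gives
\[
\frac{3|\zeta_k|}{m_k}\le\frac{m_k}2\big(\|\bp^k\|^2+\|\bw^k\|^2\big)+\frac{9\|\bq^k\|^2}{m_k^3}.
\]
Using $\lambda_km_k\le1/m_k$ and \eqref{eq:sums}, we conclude that
\[
\frac12\sum\lambda_km_k\|\bp^k\|^2\le4\Psi_j+C\sum_{k=j}^K\frac{W_k}{m_k}\le C\Psi_j.
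\]
Finally, $\sum\lambda_km_kW_k\le3\Psi_j$ by \eqref{eq:sums}.
\end{proof}

\section{Proof of Lemma \ref{le:orbits}}
We construct infinite sequences $\bx^k,\bg^k$ in a real Hilbert space. They will have the required quotients and decay, satisfy \eqref{eq:cyc} with $L=\ell$, and obey
\begin{equation}\label{eq:rec}
\bx^{k+1}-(1+\beta)\bx^k+\beta\bx^{k-1}=-(1+\eta)\bg^k+\eta\bg^{k-1}.
\end{equation}
Lemma~\ref{le:interp}, applied in the span of $\bx^0,\bg^0,\dots,\bx^K,\bg^K$, then supplies $f$.

Write $\xi=1-\beta$. The scalar sequences $z^k$ and $\Gamma(z)z^k$ satisfy \eqref{eq:rec} when
\[
\Gamma(z)=\frac{(1-z)(z-\beta)}{z+\eta(z-1)}.
\]
Below, $o(\cdot)$ and $\mathcal{O}(\cdot)$ refer to $R\to0$. They may depend on $\ell$ and $S_0$, and are uniform in all other parameters. We take $R_0$ small enough for the estimates to apply.

\subsection{Weak Friction: $\xi\le R^\theta$ and $\mu=R/4$}
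The orbit is a slow spiral together with a small, fast harmonic of it.

\paragraph{The two modes} Let $\lambda\in[R/2,R]$ and $s=\sqrt{\beta-\eta\lambda}$. Then $0\le1-s\le2R^\theta$, which is the required bound on $s$. The equation $\Gamma(z)=\lambda$ reads
\[
\chi(z):=z^2-(1+s^2-\lambda)z+s^2=0.
\]
Since $\theta>1/2$, we have $(1-s)^2=o(\lambda)$. So the roots are $z_0=se^{\mathrm{i}\omega}$ and $\bar z_0$, where
\[
4s\sin^2(\omega/2)=\lambda-(1-s)^2,\qquad \omega=(1+o(1))\sqrt\lambda,\qquad |1-z_0|^2=\chi(1)=\lambda.
\]
Put $n=\lfloor R^{-1/2}\rfloor$ and $z_1=se^{\mathrm{i}n\omega}$. Then $n\omega\in[0.7,1.1]$ and $|1-z_1|\ge1/2$. From $\chi(z)=(\lambda-\Gamma(z))(z+\eta(z-1))$, we get
\[
\lambda_1:=\Gamma(z_1)=\lambda+\frac{2s(\cos\omega-\cos n\omega)}{1+\eta(1-1/z_1)}.
\]
The numerator lies between two positive absolute constants. The denominator has real part at least $1$, modulus at most $3$, and imaginary part at most $2\eta$ in absolute value. Thus
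\begin{equation}\label{eq:lam1}
c\le|\lambda_1|\le C,\qquad \operatorname{Re}\lambda_1\ge\lambda,\qquad |\operatorname{Im}\lambda_1|\le C\eta.
\end{equation}

\paragraph{The quotients} In $\mathbb{C}^2=\RR^4$, set
\[
\bx^k=\Big(\frac{\sqrt{1-w}\,z_0^k}{|1-z_0|},\ \frac{\sqrt w\,z_1^k}{|1-z_1|}\Big),\qquad
\bg^k=\operatorname{diag}(\lambda,\lambda_1)\bx^k,\qquad
w=\frac{SR-\lambda^2}{|\lambda_1|^2-\lambda^2}\in[0,CSR].
\]
Then \eqref{eq:rec} holds and $\|\bg^k\|=s^k\|\bg^0\|>0$. For every $k\ge1$,
\[
N_k^2=(1-w)\lambda^2+w|\lambda_1|^2=SR,\qquad R_k=(1-w)\lambda+w\operatorname{Re}\lambda_1.
\]
The last expression is continuous in $\lambda$. It is at least $R$ at $\lambda=R$. At $\lambda=R/2$ it is at most $R/2+CSR\le R$, provided that $S_1$ is small. We choose $\lambda$ so that it equals $R$.

\paragraph{Interpolation} With $\phi_i=\frac12\ip{\ba^i}{\bb^i}$,
\[
2Q_{ij}=\ip{\ba^j-\ba^i}{\bb^j-\bb^i}+\big(\ip{\ba^j}{\bb^i}-\ip{\ba^i}{\bb^j}\big).
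\]
Let $t=|i-j|\ge1$ and $u_t=|1-z_0^t|/\sqrt\lambda$, and divide by $s^{2\min\{i,j\}}$. The first complex coordinate contributes
\[
(1-w)(\lambda-\mu)(\ell-\lambda)u_t^2\ge\ell Ru_t^2/16.
\]
For the second coordinate, the term in parentheses equals
\[
\pm\frac{2w}{|1-z_1|^2}\operatorname{Im}\big[(\lambda_1-\mu)(\ell-\bar\lambda_1)\big]\operatorname{Im}z_1^t
=\pm\frac{2w(\ell-\mu)}{|1-z_1|^2}\operatorname{Im}\lambda_1\operatorname{Im}z_1^t.
\]
By \eqref{eq:lam1}, this coordinate contributes at least $-Cw\big(|1-z_1^t|^2+\eta|1-z_1^t|\big)$ in total.

Since $|\sin nx|\le n|\sin x|$ and $n^2\lambda\le1$,
\[
|1-z_1^t|^2=(1-s^t)^2+4s^t\sin^2(nt\omega/2)\le n^2|1-z_0^t|^2\le u_t^2.
\]
We also have $u_t\ge c\eta$. Indeed, if $t\omega\le\pi$, then $s^t=1-o(1)$, so $|1-z_0^t|^2\ge2\sin^2(\omega/2)\ge c\lambda$. If $t\omega>\pi$, then $s^2\le1-\eta\lambda$ gives
\[
|1-z_0^t|\ge1-s^t\ge1-e^{-\pi\eta\lambda/(2\omega)}\ge c\eta\sqrt\lambda.
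\]
The two contributions therefore add up to at least $(\ell/16-CS)Ru_t^2$. This is nonnegative when $S_1$ is a small enough multiple of $\ell$.

\subsection{Strong Friction: $\xi>R^\theta$ and $\mu=R^{1+\theta}$}
Here $\mu^\theta=R$, so we need $1-s=\mathcal{O}(R)$. Each coordinate will follow a mode of curvature $\mu$ and then brake, with one new coordinate starting to brake at each step.

\paragraph{The orbit} We have $2\mu/\xi\le2R\le\xi/2$, and hence $\Gamma(1-2\mu/\xi)\ge\mu>0=\Gamma(1)$. Fix $\rho\in[1-2R,1)$ with $\Gamma(\rho)=\mu$. Take two parameters
\begin{equation}\label{eq:box}
(\alpha,\tau)\in[S_0/10,\ \ell/10]\times[1/2,\ 50/S_0],
\end{equation}
and put $r=1-\alpha$ and $s=\rho\sqrt{1-\tau R}$. Then $r<s<\rho$ and $1-s=\mathcal{O}(R)$. For $t\in\mathbb{Z}$, define
\[
V(t)=\begin{cases}\rho^t,&t\le0,\\ r^t,&t\ge0,\end{cases}\qquad
\begin{aligned}
X(t)&=(1+\eta)V(t)-\eta V(t-1),\\
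G(t)&=-V(t+1)+(1+\beta)V(t)-\beta V(t-1).
\end{aligned}
\]
Difference operators with constant coefficients commute, so $(X,G)$ satisfies \eqref{eq:rec}. Explicitly,
\begin{equation}\label{eq:profile}
\begin{aligned}
&X(t)=X(0)\rho^t,&&G(t)=\mu X(t)&&(t\le-1),\\
&X(0)=1+\mathcal{O}(R),&&G(0)=\mu X(0)+\rho-r,\\
&X(t)=\big(1-(1+\eta)\alpha\big)r^{t-1},\quad&&G(t)=\alpha(\xi-\alpha)r^{t-1}&&(t\ge1).
\end{aligned}
\end{equation}
In the space of square-summable sequences on $\mathbb{Z}$, set
\[
\Delta\bx^k=\big(s^iX(k-i)\big)_{i\in\mathbb{Z}},\quad \Delta\bg^k=\big(s^iG(k-i)\big)_{i\in\mathbb{Z}},\quad
\bx^k=-\sum_{l>k}\Delta\bx^l,\quad \bg^k=-\sum_{l>k}\Delta\bg^l.
\]
These are well defined because $r<s<\rho<1$, and they satisfy \eqref{eq:rec}. Increasing $k$ by one shifts the coordinates and multiplies by $s$. Hence $\|\bg^k\|=s^k\|\bg^0\|>0$, and $(R_k,N_k)$ does not depend on $k$.

\paragraph{The quotients} Summing the geometric series in \eqref{eq:profile}, and using $\mu=o(R)$, we find
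\[
\sum_ts^{-2t}X(t)^2=\frac{1+o(1)}{\tau R},\qquad
\sum_ts^{-2t}G(t)X(t)=I+o(1),\qquad
\sum_ts^{-2t}G(t)^2=J+o(1),
\]
where
\[
I=\alpha+(\xi-\alpha)\frac{X(1)}{2-\alpha},\qquad J=\alpha^2+\frac{\alpha(\xi-\alpha)^2}{2-\alpha}.
\]
Thus $R_k/R=\tau I+o(1)$ and $N_k^2/R_k=J/I+o(1)$. Since $X(1)/(2-\alpha)\in[0.4,0.5]$,
\[
0.4(\alpha+\xi)\le I\le1,\qquad \alpha^2\le J\le2\alpha(\alpha+\xi),\qquad \alpha^2\le J/I\le5\alpha.
\]
Require $S_1\le\ell^2/200$. On the rectangle \eqref{eq:box}, the continuous function $R_k/R-1$ is negative when $\tau$ is smallest and positive when $\tau$ is largest. The continuous function $N_k^2/R_k-S$ is negative when $\alpha$ is smallest and positive when $\alpha$ is largest. By the Poincar\'e--Miranda theorem, two such functions have a common zero. We choose $(\alpha,\tau)$ there.

\paragraph{Interpolation} It suffices to prove
\begin{equation}\label{eq:monge}
\ip{\Delta\ba^l}{\Delta\bb^{l'}}\ge0\qquad\text{for all }l,l'.
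\end{equation}
To see this, define $\phi$ by $\phi_l-\phi_{l-1}=\ip{\ba^l}{\Delta\bb^l}$. Then
\[
Q_{ij}=\sum_{l=i+1}^j\ip{\ba^l-\ba^i}{\Delta\bb^l}\quad(j>i),\qquad
Q_{ij}=\sum_{l=j+1}^i\ip{\ba^i-\ba^l}{\Delta\bb^l}\quad(j<i),
\]
and both expressions are sums of terms of the form \eqref{eq:monge}.

Put $A=G-\mu X$ and $B=\ell X-G$. Since $A(t)=0$ for $t<0$, \eqref{eq:monge} amounts to
\begin{equation}\label{eq:AB}
A(0)B(u)+\sum_{t\ge1}s^{-2t}A(t)B(t+u)\ge0\qquad\text{for all }u\in\mathbb{Z}.
\end{equation}
By \eqref{eq:profile} and $\alpha\le\ell/10$,
\[
A(0)=\alpha+\mathcal{O}(R),\quad B(-1)=\ell+o(1),\quad B(0)=\ell-\alpha+o(1),\quad 0.7\ell\le B(1)\le(1-0.9\alpha)\ell.
\]
The profile $B$ is geometric with ratio $\rho$ on $t\le-1$. Both $A$ and $B$ are geometric with ratio $r$ on $t\ge1$. Hence $B>0$ everywhere, and $B(t+u)\le B(u)$ whenever $t\ge1$ and $u\ne0$.

If $A(1)\ge0$, every term in \eqref{eq:AB} is nonnegative. Otherwise $|A(1)|\le\alpha(\alpha-\xi)+\mu$, and therefore
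\[
\sum_{t\ge1}s^{-2t}|A(t)|=\frac{|A(1)|}{s^2-r}\le\alpha-\xi+\mathcal{O}(R)\le A(0),
\]
because $R=o(\xi)$. This proves \eqref{eq:AB} for $u\ne0$. For $u=0$,
\[
\sum_{t\ge1}s^{-2t}|A(t)|B(t)=\frac{|A(1)|B(1)}{s^2-r^2}\le\frac{\alpha\ell}{1.9}+o(1),
\]
whereas $A(0)B(0)\ge0.9\alpha\ell-o(1)$. The proof is complete. \qed

\section{Proof of Lemma \ref{le:valid}}
We use the normalization $\gamma=1$. The bound $f(\by^k)-\min f\le H_k$ is the descent lemma.

The recursion \eqref{eq:avg} defines weights $\pi_{ki}\ge0$, $1\le i\le k$, with sum one, such that $\bp^k=\sum_i\pi_{ki}\bg^i$ and $\bq^k=\sum_i\pi_{ki}(\by^k-\by^i)$. Put
\[
\Lambda_k(\by)=\sum_i\pi_{ki}\big(H_i+\ip{\bg^i}{\by-\by^i}\big),\qquad \tilde e_k=H_k-\Lambda_k(\by^k).
\]
Then $\tilde e_1=0$ and
\[
\tilde e_k=(1-b_k)\big(\tilde e_{k-1}+H_k-H_{k-1}-\ip{\bp^{k-1}}{\bv^k}\big).
\]
By \eqref{eq:H}, $H_k-H_{k-1}\le\ip{\bg^k}{\bv^k}$. So $\tilde e_k\le e_k$ by induction. By \eqref{eq:H} and Jensen's inequality,
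\[
\tilde e_k\ge\frac\mu2\sum_i\pi_{ki}\|\by^k-\by^i\|^2\ge\frac\mu2\|\bq^k\|^2.
\]
Finally, \eqref{eq:H} with $j=*$ gives $0\ge\Lambda_k(\bx^*)=H_k-\tilde e_k+\ip{\bp^k}{\bx^*-\by^k}$. \qed

\section{Proof of Theorem \ref{th:lower}}
By rescaling $f$ and the learning rates, we may assume $L=1$. Put $\ell=\min\{1,\gamma_-\}$. Take $S_1$ from Lemma~\ref{le:orbits}, and put $S_0=S_1\gamma_-/\gamma_+$.

For small $\hat R>0$, let $\hat N^2=S_1\hat R/\gamma_+$. Let $(\gamma,\beta,\eta)$ be the output of the rule on the constant history $(\hat R,\hat N)$. Apply Lemma~\ref{le:orbits} with $R=\gamma\hat R$ and $S=S_1\gamma/\gamma_+\in[S_0,S_1]$, and divide the resulting function by $\gamma$. We obtain $f\in\FF_{1/\kappa,1}$, where $\kappa=\gamma/\mu$ and $\mu$ is the number in that lemma. On this $f$, the iteration \eqref{eq:scheme} with constant parameters $(\gamma,\beta,\eta)$ has $(R_k,N_k)=(\hat R,\hat N)$ for $k\le K$. By stationarity and induction, the rule generates the same iterates.

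Smoothness and strong convexity give
\[
\|\bx^K-\bx^*\|\ge\|\bg^K\|=s^K\|\bg^0\|,\qquad \|\bx^i-\bx^*\|\le\kappa\|\bg^0\|\quad(i=0,1).
\]
For small $\hat R$, it follows that
\[
\mathcal{E}_K(\kappa)\ge\kappa^{-1}s^K\ge\kappa^{-1}\exp\big(-2C_0\gamma_+^\theta K/\kappa^\theta\big).
\]
The number $\kappa$ does not depend on $K$, and $\kappa\ge1/\hat R$. Letting $\hat R\to0$ proves the theorem. \qed

\section{Proof of Theorem \ref{th:golden}}
Normalize $\gamma=1$ and put $\tau=\mu^\theta$. Since $R_k\in[\mu,1]$, the momenta are nondecreasing and lie in $[0,1-\tau]$. Hence $m_k\le1/\tau$, and Appendix~\ref{app:tech} applies. Let $n=\lceil A/\tau\rceil$, where $A$ is a large absolute constant. We claim that $\Psi_{j+3n}\le\Psi_j/2$ for every $j\ge1$.

If $R_k\ge\tau$ for all $k\le j+n$, then Lemmas~\ref{le:lyap} and~\ref{le:short} give $(n-1)\tau\Psi_{j+n}\le C\Psi_j$.

Otherwise, $1-\beta_k\le\tau^\theta=\mu/\tau$ for all $k\ge j+n$. Since $n\tau^\theta\ge1$, for $k\ge j+2n$ we have
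\[
m_k\ge\sum_{i=0}^{n-1}(1-\tau^\theta)^i\ge\frac1{2\tau^\theta}=\frac\tau{2\mu}.
\]
Thus $\min\{\mu m_k,1/m_k\}\ge\tau/2$ for these $k$. By Lemma~\ref{le:valid}, we may apply Lemma~\ref{le:long} with $\lambda=\mu$, which gives $n\tau\Psi_{j+3n}\le C\Psi_j$. In both cases the claim follows for large $A$. Consequently, $\Psi_k\le Ce^{-c\tau k}\Psi_1$.

Let $D=\max\{\|\bx^0-\bx^*\|,\|\bx^1-\bx^*\|\}$. Then $\Psi_1=\|\bg^1\|^2+\|\bx^1-\by^0\|^2\le5D^2$. By \eqref{eq:H}, $\frac\mu2\|\by^k-\bx^*\|^2\le H_k$. Lemma~\ref{le:valid} and Young's inequality now give $H_k\le e_k+\|\bp^k\|^2/\mu+H_k/2$. Since $m_k\le1/\mu$,
\[
\|\by^k-\bx^*\|^2\le\frac4\mu\Big(e_k+\frac{\|\bp^k\|^2}\mu\Big)\le\frac{4\Psi_k}{\mu^3}\qquad(k\ge1).
\]
To finish, use $\|\by^0-\bx^*\|\le D$ and $\|\bx^{k+1}-\bx^*\|\le2\|\by^k-\bx^*\|+\|\by^{k-1}-\bx^*\|$. \qed

\section{Proof of Theorem \ref{th:long}}
Normalize $\gamma=1$. Put $D=\|\bx^1-\bx^*\|$ and $M_k=1/(1-\beta_k)$. By Lemma~\ref{le:valid} and induction, the algorithm is well defined and $\mu\le\nu_k\le1$. Step 3 of LSM reads
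\[
M_k=\min\Big\{M_{k-1}+\frac18,\ T(\nu_k)\Big\},\qquad
T(\nu)=\frac1{2\sqrt\nu-\nu}\in\Big[\frac1{2\sqrt\nu},\frac1{\sqrt\nu}\Big],
\]
with $T(0)=+\infty$. The sequence $T(\nu_k)$ is nondecreasing. Hence so are $M_k$ and $\beta_k$, and $M_1=1$. From $m_{k+1}=1+(1-1/M_k)m_k$, induction gives
\begin{equation}\label{eq:mM}
\tfrac89M_k\le m_k\le M_k,\qquad m_{k+1}-m_k\le\tfrac19.
\end{equation}

\paragraph{Step 1: bounded iterates} This step is the standard energy argument for variable momentum \cite{attouch}. Fix $K$. Set $t_K=M_K$, and $t_k=1+\beta_kt_{k+1}$ for $1\le k<K$. Then $t_1=1$, and backward induction gives $M_k\le t_k\le\frac87M_k$. Hence $t_{k+1}-t_k=t_{k+1}/M_k-1\le\frac12$, so that $t_{k+1}^2-t_{k+1}\le t_k^2$.

Put $\bz^0=\by^0$ and $\bz^k=\by^{k-1}+t_k\bv^k$. Then $\bz^k=\bz^{k-1}-t_k\bg^k$. By \eqref{eq:H},
\[
\tfrac12\|\bz^{k-1}-\bx^*\|^2-\tfrac12\|\bz^k-\bx^*\|^2\ge t_k\ip{\bg^k}{\bz^k-\bx^*}\ge t_k^2H_k-(t_k^2-t_k)H_{k-1},
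\]
where the last term is absent for $k=1$. Summing gives $\|\bz^k-\bx^*\|\le D$. Since $\by^k$ is a convex combination of $\by^{k-1}$ and $\bz^k$, and $K$ is arbitrary,
\begin{equation}\label{eq:bounded}
\|\by^k-\bx^*\|\le D,\qquad \|\bv^k\|\le2D/m_k\qquad(k\ge1).
\end{equation}

\paragraph{Step 2: a long memory makes $\Psi_k$ small} We show that
\begin{equation}\label{eq:psiM}
\Psi_k\le CD^2/M_k^4.
\end{equation}
By \eqref{eq:mM}, $m_{k-1}\ge(1-\frac29b_k)m_k$, and so $(1-b_k)m_k^2/m_{k-1}^2\le1-\frac59b_k$. For any $B\ge0$, induction therefore gives
\begin{equation}\label{eq:ind}
X_1\le B,\quad X_k\le(1-b_k)X_{k-1}+\frac{b_kB}{m_k^2}\ \ (k\ge2)\qquad\Longrightarrow\qquad X_k\le\frac{2B}{m_k^2}.
\end{equation}
By \eqref{eq:r}, the vector $\br^k=\bp^k+\bw^k$ satisfies
\[
\br^1=-\bv^1,\qquad \br^k=(1-b_k)\br^{k-1}-b_k\bv^{k-1}/m_{k-1}.
\]
So \eqref{eq:bounded} and \eqref{eq:ind} give $\|\br^k\|\le CD/m_k^2$. Because $\bw^k-\bp^k=\bv^k/m_k$, the same bound holds for $\|\bp^k\|$ and $\|\bw^k\|$.

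Next, $\ip{\bg^k}{\bv^k}=\ip{\beta_{k-1}\bv^{k-1}-\bv^k}{\bv^k}\le\frac12\|\bv^{k-1}\|^2-\frac12\|\bv^k\|^2$. Thus $X_k=e_k+\frac12\|\bv^k\|^2$ satisfies $X_1\le2D^2$ and
\[
X_k\le(1-b_k)X_{k-1}+\frac{b_k}2\|\bv^k\|^2+\|\bp^{k-1}\|\|\bv^k\|\le(1-b_k)X_{k-1}+\frac{Cb_kD^2}{m_k^2}.
\]
By \eqref{eq:ind}, $e_k\le CD^2/m_k^2$. This proves \eqref{eq:psiM}.

\paragraph{Step 3: either $\Psi_k$ halves or the memory doubles} Fix $j\ge1$. Put $\lambda=1/(16M_j^2)$ and $n=\lceil AM_j\rceil$, where $A\ge8$ is a large absolute constant.

Suppose that $\nu_{j+n}\ge\lambda$. For $j\le k\le j+n$, we then have $e_k\ge\frac\lambda2\|\bq^k\|^2$ and $\frac89M_j\le m_k\le4M_j$. Lemma~\ref{le:long} gives $n\Psi_{j+n}/(18M_j)\le C\Psi_j$. Hence $\Psi_{j+n}\le\Psi_j/2$ for large $A$.

Suppose instead that $\nu_{j+n}<\lambda$. Then $T(\nu_k)>2M_j$ for all $k\ge j+n$. Since $n\ge8M_j$, we get $M_{j+2n}\ge2M_j$.

In both cases, the nonincreasing ratio $\Psi_k/M_k$ at least halves between $j$ and $j+2n$. Such a window contributes at most $2A+2$ to $\sum_i1/M_i$. Chaining windows gives, for all $j\le K$,
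\begin{equation}\label{eq:chain}
\frac{\Psi_K}{M_K}\le2e^{-c_1\Sigma}\,\frac{\Psi_j}{M_j},\qquad \Sigma=\sum_{i=j}^{K-1}\frac1{M_i},\qquad c_1=\frac{\ln2}{2A+2}.
\end{equation}

\paragraph{Step 4: the rate} Let $\varepsilon=c_1/10$, and let $j\le K$ be the largest index with $M_j\ge\varepsilon j$. It exists because $M_1=1$. Then $M_K/M_j\le K/j$, and \eqref{eq:psiM} gives $\Psi_j\le CD^2/j^4$. We have $M_i<\varepsilon i$ for $j<i\le K$, and $1/M_i\ge\sqrt{\nu_K}$ for all $i\le K$. Therefore
\[
\Sigma\ge\sum_{i=j+1}^K\frac1{\varepsilon i}\ge\frac{\ln(K/j)-1}\varepsilon,\qquad
\Sigma\ge(K-j)\sqrt{\nu_K}\ge K\sqrt{\nu_K}-\frac1\varepsilon.
\]
Inserting the average of these two bounds into \eqref{eq:chain} gives
\[
\Psi_K\le C\,\frac{D^2}{j^4}\cdot\frac Kj\cdot\Big(\frac jK\Big)^5e^{-c_1K\sqrt{\nu_K}/2}
=\frac{CD^2}{K^4}\,e^{-c_1K\sqrt{\nu_K}/2}.
\]
By Lemma~\ref{le:valid}, \eqref{eq:bounded} and $m_K\le K$,
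\[
f(\by^K)-\min f\le K^2\Psi_K+D\sqrt{\Psi_K}\le\frac{CD^2}{K^2}\,e^{-c_1K\sqrt{\nu_K}/4}.
\]
Undoing the normalization proves the theorem. \qed

\section{Proof of Proposition \ref{pr:sgd}}
Let $h$ satisfy $h'(x)={\bf Proj}_{[0,1]}(x+2)$. Put $f_1=2nh$, and $f_i(x)=-x$ for $2\le i\le n$. Then $f$ has a minimizer in $[-2,-1]$, and $f'=1+1/n$ on $[-1,\infty)$. Below, $o(1)$ refers to $n\to\infty$ with $\delta$ fixed.

On $[-1,\infty)$, the sampled gradient $g^k$ equals $2n$ with probability $1/n$, and equals $-1$ otherwise. Consider the auxiliary run that uses these independent values at every step. Its scaled increments $u_k=(x^k-x^{k-1})/\gamma$ and its momenta do not depend on $\gamma$. Write $u_k=u_k^+-u_k^-$, where $u_1^\pm=0$ and
\[
u_{k+1}^+=\beta_ku_k^++{\bf 1}\{g^k=-1\},\qquad u_{k+1}^-=\beta_ku_k^-+2n\,{\bf 1}\{g^k=2n\}.
\]
Then $0\le u_k^+\le1/\delta$ and $0\le u_k^-\le2n/\delta$.

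Let $T=\lceil\sqrt n\rceil$. Call $k>2T$ \emph{quiet} if $g^{k-2T}=\dots=g^{k-1}=-1$. For quiet $k$ and $k-T\le i\le k$, we have $u_i^-\le(1-\delta)^T2n/\delta=o(1)$ and $u_i^+\ge1$, so $u_i>0$. Hence $\beta_i=1-\delta$ for $k-T<i\le k$, and $u_k^+=1/\delta-o(1)$. By the ergodic theorem, the quiet indices almost surely have density $(1-1/n)^{2T}=1-o(1)$.

An index $k$ with $g^k=2n$ contributes
\[
2n(1+\beta_{k+1}+\beta_{k+1}\beta_{k+2}+\cdots)\le2n/\delta
\]
to $\sum_iu_i^-$. Suppose in addition that $k$ is quiet and $g^{k+1}=-1$. Then $|u_{k+1}+2n|\le1/\delta$ and $|g^{k+1}-g^k|=2n+1$. So \eqref{eq:ashb} gives $\beta_{k+2}=o(1)$, and the contribution is at most $2n(2+o(1))$. These indices have density at most $1/n$. The other indices with $g^k=2n$ have density at most $(2T+1)/n^2$. Almost surely, therefore,
\[
\liminf_{K\to\infty}\frac1K\sum_{k=1}^Ku_k\ge\frac1\delta-4-o(1).
\]
Fix $n$ so large that the right side is positive. Then the partial sums of $u_k$ almost surely tend to $+\infty$, and so have a finite infimum $U$. On the event $\gamma U\ge-1$, the true run coincides with the auxiliary run, stays in $[-1,\infty)$, and diverges. The probability of this event tends to one as $\gamma\to0$. \qed

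\begin{thebibliography}{99}
\bibitem{polyak} B. T. Polyak, ``Some methods of speeding up the convergence of iteration methods,'' \emph{USSR Comput. Math. Math. Phys.}, vol. 4, no. 5, pp. 1--17, 1964.
\bibitem{nesterov} Y. Nesterov, \emph{Introductory Lectures on Convex Optimization: A Basic Course}. Kluwer, 2004.
\bibitem{sun} T. Sun, H. Ling, Z. Shi, D. Li, and B. Wang, ``Training deep neural networks with adaptive momentum inspired by the quadratic optimization,'' arXiv:2110.09057, 2021.
\bibitem{goujaud} B. Goujaud, A. Taylor, and A. Dieuleveut, ``Provable non-accelerations of the heavy-ball method,'' \emph{Math. Program.}, 2025; arXiv:2307.11291.
\bibitem{ma} J. Ma and J. Zhang, ``A lower bound for the heavy-ball method on smooth convex functions,'' arXiv:2609.08656, 2026.
\bibitem{hernanz} M. Hernanz, ``The optimal rate constant of heavy-ball momentum on smooth strongly convex functions,'' arXiv:2611.12310, 2026.
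\bibitem{taylor} A. B. Taylor, J. M. Hendrickx, and F. Glineur, ``Smooth strongly convex interpolation and exact worst-case performance of first-order methods,'' \emph{Math. Program.}, vol. 161, pp. 307--345, 2017.
\bibitem{bb} J. Barzilai and J. M. Borwein, ``Two-point step size gradient methods,'' \emph{IMA J. Numer. Anal.}, vol. 8, pp. 141--148, 1988.
\bibitem{malitsky} Y. Malitsky and K. Mishchenko, ``Adaptive gradient descent without descent,'' in \emph{ICML}, 2020.
\bibitem{nagfree} J. V. Cavalcanti, L. Lessard, and A. C. Wilson, ``Adaptive acceleration without strong convexity priors or restarts,'' arXiv:2506.13033, 2025.
\bibitem{barre} M. Barr\'e, A. Taylor, and A. d'Aspremont, ``Complexity guarantees for Polyak steps with momentum,'' in \emph{COLT}, 2020.
\bibitem{renegar} J. Renegar and B. Grimmer, ``A simple nearly optimal restart scheme for speeding up first-order methods,'' \emph{Found. Comput. Math.}, vol. 22, pp. 211--256, 2022.
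\bibitem{lan} G. Lan, Y. Ouyang, and Z. Zhang, ``Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization,'' arXiv:2310.12139, 2023.
\bibitem{daspremont} A. d'Aspremont, D. Scieur, and A. Taylor, ``Acceleration methods,'' \emph{Found. Trends Optim.}, vol. 5, pp. 1--245, 2021.
\bibitem{scaa} E. Benedetti, C. Castera, J.-F. Aujol, S. Rebegoldi, and L. Zanni, ``Single-loop adaptive algorithm for convex and strongly convex optimization with anytime guarantees,'' arXiv:2612.34960, 2026.
\bibitem{elenchus} I. Kuruzov, A. Vyguzov, I. Dorofeev, and A. Gasnikov, ``Universal restart-free proximal acceleration with upper and lower curvature adaptation,'' arXiv:2611.41731, 2026.
\bibitem{kiwiel} K. C. Kiwiel, ``An aggregate subgradient method for nonsmooth convex minimization,'' \emph{Math. Program.}, vol. 27, pp. 320--341, 1983.
\bibitem{reddi} S. J. Reddi, S. Kale, and S. Kumar, ``On the convergence of Adam and beyond,'' in \emph{ICLR}, 2018.
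\bibitem{attouch} H. Attouch and A. Cabot, ``Convergence rates of inertial forward-backward algorithms,'' \emph{SIAM J. Optim.}, vol. 28, pp. 849--874, 2018.
\end{thebibliography}

\end{document}
```

Typographical correction: in Appendix B.1, the inequality split by a stray line break reads $u_t\ge c\eta$.
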